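\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\title{Perturbation expansion of the mixed least squares-total least squares solution under random errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first order formula for the solution of a generic $m\times n$ mixed least squares-total least squares (MTLS) problem is known for perturbations of sufficiently small norm, with a remainder quadratic in that norm. For perturbations with independent entries and finite fourth moments, we replace the norm by a noise level $\nu$, both in the hypothesis and in the remainder. This level is the spectral norm for a deterministic perturbation, but only the size of one entry for centered i.i.d.\ errors in the uncertain columns. If the product of $\nu$ and an explicit condition number is small, then with probability close to one the perturbed problem is generic and the whole Taylor series of its solution converges geometrically. The constants do not depend on the dimensions. In examples, the perturbation exceeds the distance to nongenericity by a factor of order $\sqrt{mn}$. For centered i.i.d.\ Gaussian errors in the uncertain columns, and in the same range, we determine the error and the remainder of the first order formula up to constant factors, for every linear function of the solution.

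\medskip
\noindent\textbf{Keywords}~~mixed least squares-total least squares; random perturbation; condition number; perturbation series; remainder estimate.
\end{abstract}

\section{Introduction}

Let $Ax\approx b$ be a linear system with $A\in\mathbb{R}^{m\times n}$ and $m>n$. Suppose that $A=[A_1,A_2]$, where the $n_1$ columns of $A_1$ are exact, while the $n_2$ columns of $A_2$ and the vector $b$ are uncertain. The mixed least squares-total least squares (MTLS) problem \cite{vv,lw} is
\begin{equation}
\min_{E_2,f}\|[E_2,f]\|_F\quad\text{subject to}\quad A_1x_1+(A_2+E_2)x_2=b+f. \label{mtls}
\end{equation}
It is the total least squares (TLS) problem \cite{gv} if $n_1=0$, and the least squares problem if $n_2=0$.

First order perturbation formulae for TLS were given by Baboulin and Gratton \cite{bg} and by Li and Jia \cite{lj}, among others. Zheng and Yang \cite{zy} treated MTLS. Liu, Zhang and Shen \cite[Theorem 1]{lzs} obtained an equivalent closed form of the derivative $K$. They proved that, if generic data $[A,b]$ are perturbed by a matrix $\Delta$ with $\|\Delta\|_F$ sufficiently small, then the new solution is
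\begin{equation}
\hat x=x+K\vect(\Delta)+O(\|\Delta\|_F^2). \label{old}
\end{equation}
Zhang and Wang \cite{zw} and Meng \cite{me} extended such local estimates to the scaled problem. A theorem that guarantees genericity for all perturbations in a ball must stop at the nearest nongeneric problem. Random errors of size $\tau$ in all entries have Frobenius norm about $\tau\sqrt{mn}$, so this is a severe restriction.

Random errors have been studied from other viewpoints. Stewart \cite{st} proposed measuring sensitivity by the mean square of the linear term. The statistical theory of TLS \cite{gl,sh} gives limit theorems when the unperturbed system is consistent. For eigenvectors and singular vectors, noise larger than the spectral gap was handled by O'Rourke, Vu and Wang \cite{ovw} for matrices of low rank. Zhong \cite{zh} removed the rank assumption for the leading eigenvector of a Hermitian matrix. He assumed sub-Gaussian noise with independent entries in the eigenbasis, and a gap condition with factors depending on the dimension. Wahl \cite{wa} studied perturbation series under a weighted norm condition.

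In this paper we strengthen \eqref{old} for arbitrary generic data, consistent or not, and perturbations with independent entries and finite fourth moments. Theorem~\ref{main} replaces $\|\Delta\|_F$ by a noise level $\nu$, makes the smallness condition explicit, and gives an expansion to every order. It contains \eqref{old} as the deterministic case, and it applies to random perturbations that can be far larger than the distance to nongenericity. Theorem~\ref{sharp} gives matching upper and lower bounds for the remainder in the same range, when the uncertain columns carry i.i.d.\ Gaussian errors.

We use the following notation. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the Euclidean norm of a vector, and $\|\cdot\|_2$ is the spectral norm. Transposes of complex matrices are taken without conjugation. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. From now on the constants in $O(\cdot)$ are also absolute.

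\section{A perturbation estimate of the MTLS solution under random errors}

Put $C=[A,b]$, $W=\diag(O_{n_1},I_{n_2})$, $J=\diag(W,1)$ and
\[
\lambda=\inf_y\frac{\|Ay-b\|^2}{1+y^TWy},\qquad P=A^TA-\lambda W.
\]
The problem is \emph{generic} if $P$ is positive definite, which we assume throughout. The solution $x$ of \eqref{mtls} is then the unique minimizer of this quotient \cite{lw}. With
\[
z=[x^T,-1]^T,\qquad r=Cz,\qquad \bg=z^TJz,
\]
we have $C^TCz=\lambda Jz$ and $\|r\|^2=\lambda\bg$. We allow $r=0$.

The solution is a real analytic function of the data near $C$. We denote the homogeneous term of degree $j$ in its Taylor series by $x^{(j)}=x^{(j)}(\Delta)$. Thus $x^{(1)}=K\vect(\Delta)$.

\subsection{Noise level and condition numbers}

Let $\Delta\in\mathbb{R}^{m\times(n+1)}$ have independent entries, which may be constants. We say that $\Delta$ has \emph{noise level} $\nu>0$ if, for some $\tau\in[0,\nu]$,
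\begin{enumerate}
\item[(N1)] $\|\E\Delta\|_2\le\nu$;
\item[(N2)] $\E(\Delta_{jk}-\E\Delta_{jk})^4\le\nu^4$ for all $j,k$;
\item[(N3)] every row and column of the matrix $[\Var\Delta_{jk}-\tau^2J_{kk}]$ has norm at most $\nu^2$.
\end{enumerate}
For deterministic $\Delta$ one can take $\nu=\|\Delta\|_2$. If $A_1$ is not perturbed and the other entries of $\Delta$ are independent copies of a centered variable $\xi$, one can take $\tau^2=\E\xi^2$ and $\nu=(\E\xi^4)^{1/4}$.

Let $S=J$ if $A_1$ is not perturbed, and $S=I_{n+1}$ otherwise, so that $\Delta=\Delta S$. We exclude the trivial case $n_2=0$, $S=J$, in which $\hat x-x$ is linear in $\Delta$. Set
\[
a=\|Sz\|\ge\sqrt{\bg},\qquad
Z=\begin{bmatrix}I_n\\0\end{bmatrix}-\frac{zx^TW}{\bg},\qquad L=P^{-1}Z^T.
\]
For a real matrix $F$ with $n$ columns, define
\begin{equation}
\kappa(F)=\big(a^2\|FLC^T\|^2+\|r\|^2\|FLS\|^2\big)^{1/2},\qquad
q(F)=\sqrt{m-n}\,\frac{a^2}{\sqrt{\bg}}\,\|FLS\|. \label{kq}
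\end{equation}
These will measure the first and second order sensitivity of $Fx$. Relative errors are measured by
\[
F_0=\bg^{-1/2}W\quad\text{if }S=J,\qquad
F_0=\bg^{-1/2}W+a^{-1}(I_n-W)\quad\text{if }S=I_{n+1}.
\]
Finally, put
\begin{equation}
\kappa_0=\kappa(F_0),\qquad q_0=q(F_0),\qquad \chi=\kappa_0+\sqrt{q_0},\qquad
\Lambda(F)=\kappa(F)+\frac{q(F)}{\chi}. \label{chi}
\end{equation}
Part (b) of the next lemma shows that $\chi>0$. Clearly $\Lambda(F_0)\le\chi$.

\begin{lemma}\label{alg}
Let $T=[I_n,x]$, $R=ZP^{-1}Z^T=ZL$ and $v=z/\sqrt{\bg}$, and let $e$ be the last column of $I_{n+1}$.
\begin{enumerate}
\item[(a)] The derivative of $x$ along a symmetric perturbation $\Omega$ of $C^TC$ is $-L\Omega z$. In particular, $K\vect(\Delta)=-L(C^T\Delta z+\Delta^Tr)$.
\item[(b)] $LJv=0$, \ $(C^TC-\lambda J)R=I-Jvv^T$, and $LC^TCL^T=P^{-1}+\lambda LJL^T$.
\item[(c)] $\|CRC^T-I_m\|^2=m-n+\lambda^2\|JRJ\|^2$.
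\item[(d)] For every $y$, \ $\|JZy\|\le\sqrt{\bg}\,\|F_0y\|$, \ $|e^TZy|\le\|F_0y\|$, and $\|SZy\|\le2a\|F_0y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}
C^TC-\lambda J=T^TPT, \label{fact}
\end{equation}
because both sides are symmetric, annihilate $z$, and have leading block $P$. Also $TZ=I_n$, $Z^TJz=0$, and $\Pi:=ZT=I-vv^TJ$. These identities give (b). Differentiating $(C^TC-\lambda J)z=0$ and multiplying by $Z^T$ gives (a).

By (b), $RC^TC=\Pi+\lambda RJ$. Here $\Pi$ is a projector of trace $n$, $\Pi R=R$ and $RJ\Pi=RJ$. Expanding $m-2\tr(RC^TC)+\tr((RC^TC)^2)$ gives (c).

For (d), note that $JZy$ is the orthogonal projection of $[(Wy)^T,0]^T$ onto $(Jv)^\perp$. Moreover, $e^TZy=x^TWy/\bg$ and $SZy=S[y^T,0]^T-(e^TZy)Sz$. The three bounds follow from $\|Wx\|\le\sqrt{\bg}\le a$.
\end{proof}

Two consequences of (b) will be used repeatedly:
\begin{equation}
\sqrt\lambda\,\|FLJ\|\le\|FLC^T\|,\qquad \tr(FP^{-1}F^T)\le\|FLC^T\|^2. \label{dom}
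\end{equation}

\subsection{An estimate for the inverse of a randomly perturbed matrix}

The next lemma controls an inverse when the norm of the perturbation is too large for the usual Neumann series bound. The diagonal correction $D$ is the self-energy term familiar from local laws for random matrices; see \cite{ky,ceh}. The idea of adding noise gradually, while a compensating shift cancels the drift, appears in the method of characteristics \cite{sw} and in the martingale argument of Cheng and Montanari \cite{cm}. We use it one entry at a time, in an algebra of power series.

\begin{lemma}\label{res}
Let $H$ be real, symmetric and nonsingular, and let $G=H^{-1}$. Let $\cI$ be a set of indices and let $g>0$ satisfy $\|G_{\cI\cI}\|\le g$. Let $\Xi$ be a real symmetric random matrix with zero diagonal and independent entries above it, and let $D$ be a fixed real diagonal matrix. Assume that both vanish outside $\cI\times\cI$ and that, with $s_{jk}=\Var\Xi_{jk}$,
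\[
\|\E\Xi\|_2\le\nu,\qquad \E(\Xi_{jk}-\E\Xi_{jk})^4\le\nu^4,\qquad
\Big|D_{jj}-\sum_ks_{jk}G_{kk}\Big|\le\nu^2g.
\]
Let $U_0,\dots,U_3$ be fixed real matrices, and let $N_i$ be the norm of the submatrix of $GU_i$ formed by the rows in $\cI$. Then, with probability at least $1-O(\nu^2g^2)$, the matrix $H(\omega)=H+\omega\Xi+\omega^2D$ is nonsingular for all complex $|\omega|\le1$, and
\begin{equation}
\|U_i^T(H(\omega)^{-1}-G)U_l\|\le\frac{N_iN_l}{5g},\qquad 0\le i,l\le3,\quad|\omega|\le1. \label{resb}
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $H,\Xi,D,\nu$ by $g$, we may assume $g=1$. We may also assume that $\nu$ is below a small absolute constant. If $N_i=0$, the left side of \eqref{resb} vanishes whenever the inverse exists, by the resolvent identity. We therefore discard such $U_i$ and normalize the others so that $N_i=1$.

Let $V$ consist of the columns of the identity indexed by $\cI$, followed by the $U_i$. Below, $\alpha,\beta$ index all columns of $V$, while $j,k\in\cI$. The matrix $\Gamma(0)=V^TGV$ satisfies $\sum_{\alpha,j}\Gamma_{\alpha j}(0)^2\le5$.

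\emph{Step 1. The algebra.}
Let $\mathcal A$ be the Hilbert space of real power series $f=\sum_{l\ge0}f_l\omega^l$ with $|f|^2=\sum(1+l)^2f_l^2<\infty$. By Cauchy--Schwarz, $\sum|f_l|\le\frac32|f|$, and this bounds $f$ on the closed unit disc. Young's convolution inequality and $1+l+l'\le(1+l)+(1+l')$ give $|f\tilde f|\le3|f||\tilde f|$. Hence $|f-1|\le1/6$ implies that $f$ is invertible in $\mathcal A$, with $|f^{-1}-1|\le2|f-1|$. In Steps 2--4, $|\cdot|$ and $O(\cdot)$ refer to this norm.

\emph{Step 2. A stopped process.}
Enumerate the pairs $j<k$ in $\cI$ by $t=1,2,\dots$. For the $t$-th pair write $\xi=\Xi_{jk}-\E\Xi_{jk}$, $s=s_{jk}\le\nu^2$, and
\[
X=\begin{bmatrix}\omega^2sG_{kk}&\omega\xi\\ \omega\xi&\omega^2sG_{jj}\end{bmatrix}.
\]
Starting from $H_0=H$, obtain $H_t$ from $H_{t-1}$ by adding $X$ in rows and columns $j,k$. The last of these matrices is
\[
H'=H+\omega(\Xi-\E\Xi)+\omega^2D^0,\qquad D^0=\diag\Big(\sum_ks_{jk}G_{kk}\Big)_j.
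\]

We define $\Gamma(t)$ recursively. Put
\[
\delta_{\alpha\beta}(t)=\max_{t'\le t}|\Gamma_{\alpha\beta}(t')-\Gamma_{\alpha\beta}(0)|,
\]
and, at step $t$,
\[
\mu_{\alpha\beta}=|\Gamma_{\alpha\beta}(0)|+\delta_{\alpha\beta}(t-1),\qquad
w_{jk}=\mu_{jk}+\mu_{jj}\mu_{kk}.
\]
Call step $t$ \emph{good} if $\xi^2w_{jk}\le c_0$, where $c_0$ is a small absolute constant, and \emph{bad} otherwise. Call it \emph{live} if all earlier steps were good and
\begin{equation}
\sum_{\alpha,\beta}\delta_{\alpha\beta}(t-1)^2\le1,\qquad \sum_k\delta_{kk}(t-1)\le1/\nu. \label{live}
\end{equation}
Whether a step is live is determined by the past, and the live steps form an initial segment. At a live step,
\begin{equation}
\sum_{\alpha,j}\mu_{\alpha j}^2\le11,\qquad \sum_{j,k}w_{jk}^2\lesssim1. \label{mu}
\end{equation}

Let $B$ be the $2\times2$ block of $\Gamma(t-1)$ on $j,k$. If step $t$ is live and good, set
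\[
\Theta=(I+XB)^{-1}X=\frac{X+\det(X)\operatorname{adj}(B)}{d},\qquad
d=1+\tr(XB)+\det(X)\det(B).
\]
Otherwise set $\Theta=0$. In both cases let
\begin{equation}
\Gamma(t)=\Gamma(t-1)-\Gamma(t-1)_{\cdot,\{j,k\}}\,\Theta\,\Gamma(t-1)_{\{j,k\},\cdot}. \label{upd}
\end{equation}

To see that $d$ is invertible, put $\zeta=|\xi|+\nu$ and $u=\zeta\mu_{jk}+\zeta^2\mu_{jj}\mu_{kk}$. At a live and good step, $u\lesssim\sqrt{c_0}+\nu$ and $|\det X|\lesssim\zeta^2$, so $|d-1|\lesssim u$. Thus $|d-1|\le1/6$ when $c_0$ and $\nu$ are small. By the Woodbury formula, $H_t$ is invertible over $\mathcal A$ and $\Gamma(t)=V^TH_t^{-1}V$ as long as all steps are live and good.

\emph{Step 3. One increment.}
At a live and good step, the formula for $\Theta$ gives
\[
\Theta_{jk}=\omega\xi+O(\zeta u),\qquad
\Theta_{jj}=\omega^2(sG_{kk}-\xi^2B_{kk})+O(\zeta^2\mu_{kk}u),
\]
and similarly for $\Theta_{kk}$. Let $\E_t$ denote expectation conditional on the steps before $t$. The fourth moment bound and $\mathbf 1_{\rm bad}\le\xi^2w_{jk}/c_0$ give
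\[
\E_t[\zeta u+\zeta\mathbf 1_{\rm bad}]\lesssim\nu^2w_{jk},\qquad
\E_t[\zeta^2u+\zeta^2\mathbf 1_{\rm bad}]\lesssim\nu^3w_{jk}.
\]
Since $\E\xi=0$ and $\E\xi^2=s$, at every live step we obtain
\begin{equation}
\begin{aligned}
|\E_t\Theta_{jk}|&\lesssim\nu^2w_{jk},&\qquad \E_t|\Theta_{jk}|^2&\lesssim\nu^2,\\
|\E_t\Theta_{jj}|&\lesssim\nu^2\delta_{kk}(t-1)+\nu^3\mu_{kk}w_{jk},& \E_t|\Theta_{jj}|^2&\lesssim\nu^4\mu_{kk}^2.
\end{aligned}\label{inc}
\end{equation}

\emph{Step 4. Summation.}
Now let $\mu$ and $w$ take their values at the last live step. These dominate the earlier values and satisfy \eqref{mu}. Put $\rho_\alpha^2=\sum_j\mu_{\alpha j}^2$, so that $\sum_\alpha\rho_\alpha^2\le11$. Fix $\alpha,\beta$ and let $Y_t=\Gamma_{\alpha\beta}(t)-\Gamma_{\alpha\beta}(t-1)$. By \eqref{live}--\eqref{inc} and Cauchy--Schwarz,
\begin{align*}
\sum_t|\E_tY_t|&\lesssim\nu^2\sum_{j,k}\mu_{\alpha j}w_{jk}\mu_{\beta k}
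+\sum_j\mu_{\alpha j}\mu_{\beta j}\Big(\nu+\nu^3\sum_k\mu_{kk}w_{jk}\Big)
\lesssim\nu\rho_\alpha\rho_\beta,\\
\sum_t\E_t|Y_t|^2&\lesssim\nu^2\sum_{j,k}\mu_{\alpha j}^2\mu_{\beta k}^2
+\nu^4\sum_{j,k}\mu_{\alpha j}^2\mu_{\beta j}^2\mu_{kk}^2
\lesssim\nu^2\rho_\alpha^2\rho_\beta^2.
\end{align*}

Let $M_t$ be a martingale in a Hilbert space, with $M_0=0$ and $Q=\sum_t\E_t|M_t-M_{t-1}|^2$. Then
\[
\E\max_t|M_t|^2\le4\,\E Q,\qquad \E\max_t|M_t|\le3\,\E Q^{1/2}.
\]
The first bound is Doob's inequality. The second is also standard: stopping just before the partial sums of $Q$ exceed $y^2$ gives
$\Prob(\max_t|M_t|>y)\le\Prob(Q>y^2)+y^{-2}\E\min(Q,y^2)$,
and one integrates over $y>0$.

Apply these bounds to the martingale with increments $Y_t-\E_tY_t$, and add the drift. For the final values of $\delta$ we get
\[
\E\sum_{\alpha,\beta}\delta_{\alpha\beta}^2\lesssim\nu^2\,\E\Big(\sum_\alpha\rho_\alpha^2\Big)^2\lesssim\nu^2,\qquad
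\E\sum_k\delta_{kk}\lesssim\nu\,\E\sum_k\rho_k^2\lesssim\nu.
\]
The probability that some live step is bad is at most $c_0^{-2}\nu^4\,\E\sum_{j,k} w_{jk}^2\lesssim\nu^4$. By Markov's inequality, with probability $1-O(\nu^2)$ no live step is bad, $\sum\delta_{\alpha\beta}^2\le1/400$, and $\sum\delta_{kk}\le1/\nu$. On this event all steps are live and good, by induction. Hence for $|\omega|\le1$ the matrix $H'(\omega)$ is nonsingular, and $\Gamma=V^TH'(\omega)^{-1}V$ satisfies $\|\Gamma-\Gamma(0)\|\le1/10$.

\emph{Step 5. The deterministic part.}
The difference $H(\omega)-H'(\omega)=\omega\E\Xi+\omega^2(D-D^0)$ vanishes outside $\cI\times\cI$, and its block $\Omega$ there has $\|\Omega\|_2\le2\nu$. Thus $I+\Omega\Gamma_{\cI\cI}$ is invertible, and so is $H(\omega)$. Moreover,
\[
\|V^TH(\omega)^{-1}V-\Gamma\|=\|\Gamma_{\cdot,\cI}(I+\Omega\Gamma_{\cI\cI})^{-1}\Omega\,\Gamma_{\cI,\cdot}\|\lesssim\nu.
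\]
For small $\nu$ this is at most $1/10$, and \eqref{resb} follows.
\end{proof}

\subsection{The perturbation expansion}

\begin{theorem}\label{main}
There is an absolute constant $c_1$ with the following property. Let the MTLS problem with data $C$ be generic, let $\Delta=\Delta S$ have independent entries and noise level $\nu$, and fix $F$ and $p\in(0,1)$. Suppose that
\begin{equation}
\theta:=c_1\nu\chi/\sqrt p\le1/2. \label{hyp}
\end{equation}
Then the following hold with probability at least $1-p$. The problem with data $C+\omega\Delta$ is generic for every $\omega\in[0,1]$. The solution for $C+\Delta$ is the convergent series $\hat x=x+\sum_{j\ge1}x^{(j)}$, and
\begin{equation}
\Big\|F\Big(\hat x-x-\sum_{j=1}^kx^{(j)}\Big)\Big\|\le\frac{\Lambda(F)}{\chi}\,\theta^{k+1}
\qquad\text{for all }k\ge0. \label{all}
\end{equation}
In particular,
\begin{equation}
\|F(\hat x-x-K\vect(\Delta))\|\le\frac{c_1^2}{p}\,\big(\kappa(F)\chi+q(F)\big)\,\nu^2. \label{first}
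\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. An augmented matrix.}
By Lemma~\ref{alg}(b), the following matrices are inverse to each other:
\[
H=\begin{bmatrix}-I_m&C&0\\C^T&-\lambda J&Jv\\0&v^TJ&0\end{bmatrix},\qquad
G=\begin{bmatrix}CRC^T-I_m&CR&Cv\\RC^T&R&v\\v^TC^T&v^T&0\end{bmatrix}.
\]
With $\tau$ from (N3), put $d_r=\tau^2\tr(JR)$, $d_c=\tau^2\tr(CRC^T-I_m)$ and $D=\diag(d_rI_m,d_cJ,0)$. Let $\Xi$ have $\Delta$ and $\Delta^T$ in the block positions $(1,2)$ and $(2,1)$, and zeros elsewhere. Writing $C_\omega=C+\omega\Delta$, we have
\begin{equation}
H(\omega)=H+\omega\Xi+\omega^2D=
\begin{bmatrix}-(1-\omega^2d_r)I_m&C_\omega&0\\C_\omega^T&-(\lambda-\omega^2d_c)J&Jv\\0&v^TJ&0\end{bmatrix}. \label{Hw}
\end{equation}
The correction $D$ changes only two scalars here. It will therefore alter the parametrization of the eigenvalue, but not the eigenvector that determines the solution.

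\emph{Step 2. Application of Lemma~\ref{res}.}
Define $\beta>0$ and $\Sigma$ by
\[
\frac1\beta=\frac{\|r\|}{a}+\frac{\sqrt{m-n}}{\chi},\qquad
\Sigma=\diag(\beta^{-1/2}I_m,\ \beta^{1/2}I_{n+1},\ 1).
\]
Then $\Sigma\Xi\Sigma=\Xi$. Since $a\ge\sqrt{\bg}$, the triangle inequality gives, for every $F'$ with $n$ columns,
\begin{equation}
a^2\|F'LC^T\|^2+(a/\beta)^2\|F'LS\|^2\le\Lambda(F')^2. \label{bal}
\end{equation}

Let $\cI$ consist of the indices of the first block and the indices $k$ of the second block with $S_{kk}=1$. Lemma~\ref{alg}(c),(d), together with \eqref{dom} and \eqref{bal}, gives
\begin{gather*}
\beta\|CRC^T-I_m\|\le\beta\sqrt{m-n}+\beta\|r\|\,\|F_0LC^T\|\le2\chi,\\
\|SRC^T\|\le2a\|F_0LC^T\|\le2\chi,\qquad
\|SRS\|/\beta\le2(a/\beta)\|F_0LS\|\le2\chi.
\end{gather*}
Hence the $\cI\times\cI$ block of $(\Sigma H\Sigma)^{-1}$ has norm at most $g:=8\chi$. By (N3) and Cauchy--Schwarz, $\Sigma D\Sigma$ satisfies the diagonal hypothesis of Lemma~\ref{res} for the matrix $\Sigma H\Sigma$.

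Let $U_0$ be the last unit vector, and let $U_i^T=[0,Y_i,0]$ for $i=1,2,3$, where
\[
Y_1=J,\quad Y_2=e^T,\quad Y_3=FT.
\]
Also put
\[
\ell_1=\chi,\quad \ell_2=\chi/\sqrt{\bg},\quad \ell_3=\Lambda(F)/\sqrt{\bg}.
\]
With $F_i=Y_iZ$ we have $Y_iR=F_iL$ and $F_3=F$. Lemma~\ref{alg}(d) then gives $\Lambda(F_i)\le\sqrt{\bg}\,\ell_i$. The numbers $N_i$ belonging to $\Sigma H\Sigma$ and $\Sigma U_i$ satisfy
\[
N_0^2=\frac{\beta\|r\|^2+a^2/\beta}{\bg}\le\frac{2a^2}{\beta\bg},\qquad
N_i^2=\beta\|F_iLC^T\|^2+\frac{\|F_iLS\|^2}{\beta}.
\]
Using \eqref{bal} for the first inequality below and \eqref{dom} for the second, we obtain
\begin{equation}
N_0N_i\le2\ell_i,\qquad
N_0^2\|Y_iRJ\|\le\frac{2}{\sqrt{\bg}}\Big(a\|F_iLC^T\|+\frac{q(F_i)}{\chi}\Big)\le2\ell_i. \label{NN}
\end{equation}

Apply Lemma~\ref{res} to $\Sigma H\Sigma$, $\Xi/\theta$, $\Sigma D\Sigma/\theta^2$ and $\Sigma U_i$, with $\nu/\theta$ in place of $\nu$. The failure probability is $O(p/c_1^2)$, which is at most $p$ for large $c_1$. We work on the complementary event, with $|\omega|\le1/\theta$.

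Let $\hat R$, $\hat v$ and $\varphi$ be the blocks $(2,2)$, $(2,3)$ and $(3,3)$ of $H(\omega)^{-1}$, and put $\varepsilon=1/40$. By \eqref{resb},
\[
\|Y_i(\hat v-v)\|\le\frac{\varepsilon N_0N_i}{\chi},\qquad
|\varphi|\le\frac{\varepsilon N_0^2}{\chi},\qquad
\|Y_i(\hat R-R)J\|\le\frac{\varepsilon N_iN_1}{\chi}.
\]
Combining these with \eqref{NN} gives
\begin{equation}
\|Y_i(\hat v-v)\|\le2\varepsilon\ell_i/\chi,\qquad
|\varphi|\,\|Y_i\hat RJ\|\le3\varepsilon\ell_i/\chi,\qquad i=1,2,3. \label{key}
\end{equation}
By \eqref{dom} and Lemma~\ref{alg}(d), $0\le\tr(JR)\le\|JRC^T\|^2\le\chi^2$. Since $\tau\le\nu$, we may also assume $|\omega^2d_r|\le c_1^{-2}\le1/2$.

\emph{Step 3. A holomorphic eigenvector.}
On the complex ball $\mathcal B=\{y:\ y=Jy,\ \|y-Jv\|\le1/4\}$ define
\[
\vartheta(y)=-\frac{\varphi}{\hat v^Ty},\qquad w(y)=\hat v+\vartheta(y)\hat Ry.
\]
Since $\|Jv\|=1$, \eqref{key} with $i=1$ gives $|\hat v^Ty-1|\le3/8$ on $\mathcal B$. So the map $y\mapsto y/(\hat v^Ty)$ is bounded by $2$ there, and its derivative has norm at most $5$. By \eqref{key},
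\begin{equation}
\|Y_i(w(y)-v)\|\le8\varepsilon\ell_i/\chi=\ell_i/(5\chi),\qquad i=1,2,3. \label{wv}
\end{equation}
Therefore $y\mapsto Jw(y)$ maps $\mathcal B$ into itself, with Lipschitz constant at most $15\varepsilon<1$. Its fixed point is the limit of the iterates starting from $Jv$, uniformly in $\omega$. It is thus holomorphic for $|\omega|<1/\theta$ and real for real $\omega$. Let $w$ and $\vartheta$ now denote the values at the fixed point. At $\omega=0$ they are $v$ and $0$.

Put $\mathcal J=\diag(0,J,0)$. The vector $\mathbf u=H(\omega)^{-1}[0,\vartheta(Jw)^T,1]^T$ has second block $w$ and third block $\varphi+\vartheta\hat v^TJw=0$. Hence $(H(\omega)-\vartheta\mathcal J)\mathbf u=U_0$. Eliminating the first block by means of \eqref{Hw} gives
\begin{equation}
C_\omega^TC_\omega w=\lambda_\omega Jw,\qquad
\lambda_\omega=(1-\omega^2d_r)(\lambda-\omega^2d_c+\vartheta). \label{eig}
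\end{equation}

Since $e^Tv=-\bg^{-1/2}$, \eqref{wv} with $i=2$ gives $|e^Tw|\ge\frac45\bg^{-1/2}$. We may therefore define a holomorphic function $x(\omega)$ by $[x(\omega)^T,-1]^T=-w/(e^Tw)$. As $Tv=0$, \eqref{wv} with $i=3$ yields
\begin{equation}
\|F(x(\omega)-x)\|=\frac{\|FTw\|}{|e^Tw|}\le\frac{\Lambda(F)}{4\chi},\qquad|\omega|<1/\theta. \label{disc}
\end{equation}

\emph{Step 4. Identification with the MTLS solution.}
Let $\omega$ be real with $|\omega|<1/\theta$, and let $P_\omega$ be the leading $n\times n$ block of $C_\omega^TC_\omega-\lambda_\omega J$. As in \eqref{fact},
\begin{equation}
C_\omega^TC_\omega-\lambda_\omega J=[I_n,x(\omega)]^TP_\omega[I_n,x(\omega)]. \label{factw}
\end{equation}
Suppose that $P_\omega$ is singular. Then the kernel of \eqref{factw} has dimension at least two, so it contains a vector $w'\ne0$ with $v^TJw'=0$. The vector with blocks $C_\omega w'/(1-\omega^2d_r)$, $w'$ and $0$ lies in the kernel of $H(\omega)-\vartheta\mathcal J$. This is impossible, because
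\[
\det(H(\omega)-\vartheta\mathcal J)=\det H(\omega)\,\det(I-\vartheta J\hat RJ),\qquad
\|\vartheta J\hat RJ\|\le\tfrac85\cdot3\varepsilon<1.
\]
At $\omega=0$ we have $P_\omega=P$. By continuity, $P_\omega$ is positive definite on the whole interval. Now \eqref{factw} shows that $\lambda_\omega$ is the minimum of the perturbed quotient and is attained only at $x(\omega)$. So the perturbed problem is generic, with solution $x(\omega)$.

The Taylor coefficients of $x(\omega)$ are consequently the $x^{(j)}$, and the series converges at $\omega=1$. Cauchy's estimate and \eqref{disc} give $\|Fx^{(j)}\|\le\Lambda(F)\theta^j/(4\chi)$. Summing over $j>k$ proves \eqref{all}, and $k=1$ gives \eqref{first}.
\end{proof}

\begin{remark}
For deterministic $\Delta$, take $S=I_{n+1}$, $\nu=\|\Delta\|_2$, $F=I_n$ and $p=1/2$. The conclusion is then a deterministic statement that has positive probability, so it is true. This recovers \eqref{old}, including perturbations of $A_1$. We do not claim that the resulting radius is optimal in this case.
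\end{remark}

\begin{remark}
Unequal variances are allowed. If the entries of $\Delta$ are independent and centered, with fourth moments at most $\nu_0^4$, one can take $\tau=0$ and $\nu=m^{1/4}\nu_0$. For entrywise relative errors $\Delta_{jk}=\epsilon C_{jk}\xi_{jk}$, with independent centered $|\xi_{jk}|\le1$, one can take $\nu$ to be $\epsilon$ times the largest $\ell_4$ norm of a row or column of $C$. Given $x$, the number $\chi$ is computed from \eqref{kq} in $O(mn^2)$ operations, without Kronecker products.
\end{remark}

\section{The exact order of the remainder for Gaussian errors}

In this section $S=J$, and the entries in the last $n_2+1$ columns of $\Delta$ are independent $N(0,\tau^2)$ variables. We fix $F$ and write $\kappa=\kappa(F)$ and $q=q(F)$. We first estimate the three leading Taylor terms.

\begin{lemma}\label{mom}
We have $\E\|Fx^{(1)}\|^2=\tau^2\kappa^2$ and
\begin{equation}
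\kappa^2\kappa_0^2+q^2\le\tau^{-4}\,\E\|Fx^{(2)}\|^2\le4\kappa^2\kappa_0^2+q^2. \label{m2}
\end{equation}
If $m-n\ge2$, then
\begin{equation}
\tau^{-6}\,\E\|Fx^{(3)}\|^2\ge\tfrac14\kappa^2q_0^2-q^2\kappa_0^2. \label{m3}
\end{equation}
If $m-n=1$, then $q_0\le\kappa_0^2$.
\end{lemma}

\begin{proof}
By homogeneity we take $\tau=1$. The quantities $\kappa^2$, $q^2$ and $\E\|Fx^{(j)}\|^2$ are sums over the rows of $F$. So we take a single row $F=[f_1^T,f_2^T]$, partitioned like $x$.

\emph{Reduction.}
Apply the QR factorization of $A_1$. After an orthogonal change of rows,
\[
C=\begin{bmatrix}R_{11}&[R_{12},R_{1b}]\\0&B\end{bmatrix},\qquad
\Delta=\begin{bmatrix}0&\Delta'\\0&\Delta''\end{bmatrix},
\]
where $\Delta'$ and $\Delta''$ are independent standard Gaussian matrices. The vector $\hat x_2$ is the TLS solution for $B+\Delta''$. With $f'=-R_{11}^{-T}f_1$ and $f''=f_2+R_{12}^Tf'$, back substitution gives
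\begin{equation}
F(\hat x-x)=f''^T(\hat x_2-x_2)+f'^T\Delta'[\hat x_2^T,-1]^T. \label{split}
\end{equation}

Let $\sigma_0=\sigma=\sqrt\lambda$ and $\sigma_1,\dots,\sigma_{n_2}>\sigma$ be the singular values of $B$, with right singular vectors $v_0,\dots,v_{n_2}$. In the singular vector bases, $\Delta''$ has independent standard Gaussian entries $g_{li}$, with rows and columns numbered from $0$. There are $m'=m-n-1$ rows with $l>n_2$. Below, $i$ and $j$ range over $1,\dots,n_2$, and a subscript $*$ selects these indices. Put
\begin{gather*}
d_i=(\sigma_i^2-\sigma^2)^{-1},\qquad \mathsf D=\diag(d_i),\qquad t_i^2=\sigma_i^2+\sigma^2,\\
\phi_i=\sqrt{\bg}\,d_i\,[f''^T,0](v_i-w_iv_0),
\end{gather*}
where $w_i$ is the last entry of $v_i$ divided by the last entry of $v_0$.

Suppose that $B^TB$ is perturbed by a small symmetric matrix $\Omega$, written in the basis $v_0,\dots,v_{n_2}$. The perturbed eigenvector is $v_0+\sum y_iv_i$, where the eigenvalue equation gives
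\[
y=-\mathsf D\Omega_{*0}+\mathsf D(\Omega_{**}-\Omega_{00}I)\mathsf D\Omega_{*0}+\cdots.
\]
Normalizing its last entry gives $f''^T(\hat x_2-x_2)=\phi^T\mathsf D^{-1}y/(1+w^Ty)$. The linear part of this expression in $\Omega$ is $-\phi^T\Omega_{*0}$, and its quadratic part is
\begin{equation}
\phi^T(\Omega_{**}-\Omega_{00}I)\mathsf D\Omega_{*0}-(w^T\mathsf D\Omega_{*0})(\phi^T\Omega_{*0}). \label{quad}
\end{equation}
Comparing the linear part with Lemma~\ref{alg}(a), and using $LJv=0$, we find $\bg\|FLJ\|^2=\|\phi\|^2$.

For the perturbation $\Delta''$ we have $\Omega_{ij}=\sigma_ig_{ij}+\sigma_jg_{ji}+\sum_lg_{li}g_{lj}$, and the same formula holds when an index is $0$. Put
\[
\eta_i=\sigma_ig_{i0}+\sigma g_{0i},\qquad
\eta_i'=\sigma g_{i0}+\sigma_ig_{0i},\qquad
h_i=\sum_{l>n_2}g_{li}g_{l0},
\]
and let $\Phi=\sum t_i^2\phi_i^2$ and $V=\sum t_i^2d_i^2$.

\emph{First order.}
Lemma~\ref{alg}(a) gives $\E(Fx^{(1)})^2=\kappa^2$; the cross term vanishes because $LC^Tr=\lambda LJz=0$. Computing the same variance from \eqref{split}, and using the formula for $\|FLJ\|$ above, we get
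\[
\kappa^2=\Phi+\bg\|f'\|^2,\qquad q^2=(m-n)\|\phi\|^2.
\]
The vector $v_i-w_iv_0$ has last entry zero and squared norm $1+w_i^2$. Summing these formulae over the rows of $F_0$ therefore gives
\[
\kappa_0^2=\sum(1+w_i^2)t_i^2d_i^2,\qquad q_0^2=(m-n)\sum(1+w_i^2)d_i^2.
\]
Since $t_i^2d_i\ge1$, we have $q_0\le\sum(1+w_i^2)d_i\le\kappa_0^2$ when $m-n=1$.

\emph{Second order.}
By \eqref{split} and \eqref{quad}, $Fx^{(2)}=Q_1+\dots+Q_5$, where
\begin{gather*}
Q_1=-\phi^Th,\qquad
Q_2=-g_{00}\sum_i\phi_id_i(t_i^2g_{0i}+2\sigma\sigma_ig_{i0}),\\
Q_3=\sum_{i,j}g_{ij}(\sigma_i\phi_id_j\eta_j+\sigma\phi_jd_i\eta_i'),\\
Q_4=-(w^T\mathsf D\eta)(\phi^T\eta),\qquad
Q_5=f'^T\Delta'[x_2^{(2-1)T},0]^T .
\end{gather*}
Here $x_2^{(j)}$ denotes the last $n_2$ entries of $x^{(j)}$, so $Q_5$ involves the linear term $x_2^{(1)}$. Each of $Q_1,Q_2,Q_3,Q_5$ is linear in a group of variables that occurs in no other term. Hence the five terms are orthogonal in $L^2$.

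Put $\Psi=\sum\phi_i^2d_i^2(t_i^4+4\sigma^2\sigma_i^2)$. Direct calculation gives
\begin{gather*}
\E Q_1^2=m'\|\phi\|^2,\qquad \E Q_2^2=\Psi,\qquad
\E Q_3^2=\Psi+\sum_{i\ne j}t_i^2\phi_i^2t_j^2d_j^2,\\
\Phi(\kappa_0^2-V)\le\E Q_4^2\le3\Phi(\kappa_0^2-V),\qquad
\E Q_5^2=\bg\|f'\|^2\kappa_0^2.
\end{gather*}
As $4\sigma^2\sigma_i^2\le t_i^4$, we have $\|\phi\|^2\le\E Q_2^2\le2\Phi V$ and $\Phi V\le\E Q_3^2\le2\Phi V$. Adding the five estimates proves \eqref{m2}.

\emph{Third order.}
The cubic parts of the two summands in \eqref{split} are orthogonal, since only the second involves $\Delta'$, and does so linearly. The second has mean square $\|f'\|^2\,\E\|x_2^{(2)}\|^2\ge\bg\|f'\|^2q_0^2$, by \eqref{m2} for $F_0$.

In the first, keep only the part that is odd under the simultaneous sign change of all $g_{l0}$ with $l>n_2$. This is an orthogonal projection in $L^2$. The sign change affects $\Omega$ only through the summand $h$ of $\Omega_{*0}=\Omega_{0*}^T$, and $h$ has degree two. So the odd part is obtained by polarizing \eqref{quad}, and it equals
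\[
\sum_{i,j}g_{ij}\sigma_i(\phi_id_jh_j+\phi_jd_ih_i)
-2\sigma g_{00}\,\phi^T\mathsf Dh
-\big[(w^T\mathsf Dh)(\phi^T\eta)+(w^T\mathsf D\eta)(\phi^Th)\big].
\]
The vector $h$ has covariance $m'I$ and is independent of the other variables displayed. The three terms are orthogonal. Since $\sigma_i^2\ge t_i^2/2$, the first has mean square at least $\frac12m'\Phi\sum d_j^2$. By $(X+Y)^2\ge X^2/2-Y^2$, the last has mean square at least $\frac12m'\Phi\sum w_j^2d_j^2-q^2\kappa_0^2$. If $m-n\ge2$, then $m'\ge(m-n)/2$, and adding these bounds proves \eqref{m3}.
\end{proof}

\begin{theorem}\label{sharp}
For every $p\in(0,1)$ there is $c_p>0$, depending only on $p$, with the following property. Consider a generic MTLS problem in which $A_1$ is not perturbed and the entries of $[A_2,b]$ receive independent $N(0,\tau^2)$ errors. Fix $F$ and put
\[
\mathcal E=\tau\kappa(F)+\tau^2q(F),\qquad
\mathcal E_0=\tau\kappa_0+\tau^2q_0,\qquad
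\mathcal R=\tau\kappa(F)\,\mathcal E_0+\tau^2q(F).
\]
If $\tau\chi\le c_p$, then with probability at least $1-p$ the perturbed problem is generic and
\begin{align}
c_p\,\mathcal E&\le\|F(\hat x-x)\|\le c_p^{-1}\mathcal E, \label{err}\\
c_p\,\mathcal R&\le\|F(\hat x-x-K\vect(\Delta))\|\le c_p^{-1}\mathcal R. \label{rem}
\end{align}
\end{theorem}

\begin{proof}
We may assume $F\ne0$. In this proof the implied constants may depend on $p$. We use five events, each with failure probability at most $p/5$.

Put $\varrho=\tau\chi\le1/2$, so that $\varrho^2\le2\mathcal E_0$. Let $e_k$ be the left side of \eqref{all}. Theorem~\ref{main} with $\nu=3^{1/4}\tau$ gives $e_k\lesssim\tau\kappa\varrho^k+\tau^2q\varrho^{k-1}$ for $k=2,3$. Hence
\begin{equation}
e_2\lesssim\varrho\,\mathcal E,\qquad e_2\lesssim\mathcal R,\qquad e_3\lesssim\varrho\,\mathcal R. \label{tails}
\end{equation}

Even and odd polynomials in $\Delta$ are orthogonal in $L^2$. So Lemma~\ref{mom} and $\tau\kappa_0\le1/2$ give
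\[
\E\|F(x^{(1)}+x^{(2)})\|^2\asymp\mathcal E^2,\qquad
\E\|Fx^{(2)}\|^2\lesssim\mathcal R^2,\qquad
\E\|F(x^{(2)}+x^{(3)})\|^2\gtrsim\mathcal R^2.
\]
For the last estimate, combine \eqref{m2} and \eqref{m3} if $m-n\ge2$. If $m-n=1$, use \eqref{m2} and $\tau^3\kappa q_0\le\tau^2\kappa\kappa_0$. Markov's inequality, applied twice, and \eqref{tails} now give both upper bounds.

For the lower bounds we use the inequality of Carbery and Wright \cite{cw}. It states that a nonzero real polynomial $Q$ of degree at most $d$ in independent Gaussian variables satisfies
\[
\Prob(|Q|\le\delta\,\E|Q|)\le c\,d\,\delta^{1/d},\qquad\delta>0,
\]
with an absolute constant $c$. Apply it with $d=6$ to $\|F(x^{(1)}+x^{(2)})\|^2$ and to $\|F(x^{(2)}+x^{(3)})\|^2$. Outside two events of probability at most $p/5$,
\[
\|F(x^{(1)}+x^{(2)})\|\gtrsim\mathcal E,\qquad \|F(x^{(2)}+x^{(3)})\|\gtrsim\mathcal R.
\]
If $c_p$ is small enough, \eqref{tails} shows that $e_2$ and $e_3$ are at most half of these lower bounds, respectively. This completes the proof.
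\end{proof}

\begin{remark}
For $F=F_0$ we have $\mathcal R\asymp\tau^2\chi^2$. Thus, for fixed $p$ and Gaussian errors, the bound \eqref{first} with $F=F_0$ is attained up to a constant on every generic problem. Moreover, $(\tau\chi)^2\lesssim\mathcal E_0\lesssim\tau\chi$. So when $\tau\chi$ reaches $c_p$, the relative error $\|\hat x_2-x_2\|/\sqrt{\bg}$ and the corresponding remainder are already of constant order. The condition on $\tau\chi$ is sharp in this sense. We do not claim that the series diverges for larger $\tau$.
\end{remark}

\begin{remark}
For $F\ne0$, the linear term has root mean square $\tau\kappa(F)$. In the range of Theorem~\ref{sharp}, the remainder relative to this size has order
\[
\mathcal E_0+\tau q(F)/\kappa(F).
\]
Smallness of this computable number is therefore necessary and sufficient there for the first order formula to be accurate.
\end{remark}

\section{Examples}

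The two examples below are evaluated exactly. In both, $n_1=0$, $x=0$ and $F_0=I_n$, and $p$ is fixed; implied constants may depend on $p$.

\begin{example}
Let $C$ consist of the block $\diag(2,\dots,2,1+\delta,1)$ of order $n+1$, followed by zero rows, where $0<\delta\le m^{-1/2}$. Then $\lambda=1$ and
\[
\kappa_0^2=\frac{5(n-1)}9+\frac{(1+\delta)^2+1}{\delta^2(2+\delta)^2},\qquad
q_0^2=(m-n)\Big(\frac{n-1}9+\frac1{\delta^2(2+\delta)^2}\Big).
\]
Hence $\chi\asymp1/\delta$. Replacing the entry $1+\delta$ by $1$ destroys genericity, so the distance to nongenericity is at most $\delta$.

Let the entries of $\Delta$ be independent and equal to $\pm\tau$ with equal probability. Theorem~\ref{main} applies with $\nu=\tau$ for $\tau$ up to a constant multiple of $\delta$, and it bounds the remainder by a multiple of $\tau^2/\delta^2$. On the other hand,
\[
\|\Delta\|=\tau\sqrt{m(n+1)},\qquad \|\Delta\|_2\ge\tau\sqrt m.
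\]
Admissible perturbations thus exceed the distance to nongenericity by a factor of order $\sqrt{mn}$ in the Frobenius norm, and by a factor of order at least $\sqrt m$ in the spectral norm.
\end{example}

\begin{example}
Let $A=[I_n,0]^T$, $b=0$ and $m\ge2n$, with Gaussian errors. Then $\kappa_0=\sqrt n$, $q_0=\sqrt{n(m-n)}$ and $\chi\asymp(mn)^{1/4}$. With probability at least $1-p$, the series converges for any given $\tau$ up to a small multiple of $(mn)^{-1/4}$, and
\[
\|\hat x-x\|\asymp\tau\sqrt n+\tau^2\sqrt{mn},\qquad
\|\hat x-x-K\vect(\Delta)\|\asymp\tau^2\sqrt{mn}.
\]
The first order formula is accurate only for $\tau\ll m^{-1/2}$. For $m^{-1/2}\ll\tau\ll(mn)^{-1/4}$, the perturbation is typically much larger than $C$ itself in the spectral norm. The Taylor series still converges there, although its linear term no longer dominates.
\end{example}

\section{Conclusion}

For generic MTLS problems and perturbations with independent entries and finite fourth moments, the first order estimate of \cite{lzs} extends to a convergent series under the condition $\nu\chi\le\sqrt p/(2c_1)$, with failure probability at most $p$. For centered i.i.d.\ errors in the uncertain columns, this condition restricts the size of a single entry instead of the norm of the perturbation. When these errors are Gaussian and $\tau\chi\le c_p$, the error and the remainder are determined up to constants by four computable numbers: $\kappa(F)$, $q(F)$, $\kappa_0$ and $q_0$. The proofs use independence of the entries, so they do not cover structured random errors such as Toeplitz perturbations.

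\end{document}
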